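# GROUND STATES AND THE CONSISTENCY OF MAXIMUM LIKELIHOOD FOR PARTIALLY OBSERVED GIBBS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We consider maximum likelihood (ML) estimation from degraded observations of a Gibbs field on $Z^d$ with finitely many spin values and finite-range interactions. The parameter ranges over an arbitrary closed subset of $\mathbb R^m$, and the degradation satisfies a mild moment condition. We prove that all approximate ML estimators, with all boundary conditions, are strongly consistent if and only if the true parameter is identifiable and none of its observed laws is also produced by a translation-invariant ground field. The true field need not be unique, ergodic or stationary. If the fully observed model is identifiable, the criterion holds at every parameter for linear blur followed by noise with linearly independent output laws. It cannot be replaced by identifiability at infinity. For each $d\ge2$ we construct a one-parameter model whose stationary observations are independent coin tosses, and whose ML estimator with free boundary conditions diverges almost surely, whatever the true parameter. This confirms a conjecture of Comets and Gidas. A suitable vanishing penalty restores consistency under identifiability alone.

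*Key words and phrases.* Gibbs fields, incomplete data, maximum likelihood, ground states, tilings, universal coding.

## 1. Introduction.

In image analysis a Gibbs field $x$ serves as a model for a scene, and one sees only a blurred and noisy version $y$ of it [10]. The basic theorem on estimating the parameter $\theta$ of the field from $y$ is due to Comets and Gidas [6]; see also Younes [19]. It states that the ML estimator is strongly consistent at every identifiable parameter, with or without phase transitions, provided that the parameter space $\Theta$ is compact.

The natural parameter space, however, is unbounded. For fully observed data the convexity of the negative log-likelihood keeps the estimator away from infinity, but degradation destroys convexity. For finite-state hidden Markov chains one can work with the compact set of transition matrices [15]. The general consistency theorem for hidden chains [7] assumes compactness, and the results of [14] on hidden fields use sieves.

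For unbounded $\Theta$, consistency is proved in [6] under two further hypotheses. One is *identifiability at infinity*: the specific relative entropy between the true observed law and the observed law at $\theta$ stays away from zero as $|\theta|\to\infty$. The other is a uniformity condition on the pressure, which fails even for independent three-valued spins with two parameters (see the Appendix). Comets and Gidas conjectured that identifiability at infinity does not suffice by itself. They suggested that the reason lies in ground fields which are not zero-temperature limits of Gibbs distributions.

We settle this problem for finite spin spaces and finite-range interactions, with cubic observation windows. Let $K(\theta)$ be the set of laws of $y$ when $x$ is a Gibbs field with parameter $\theta$. Let $K_\infty(\Theta)$ be the set of laws of $y$ when $x$ is a translation-invariant ground field. Under the moment condition (2.2) on the degradation, our results are as follows.

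1. All approximate ML estimators, with all boundary conditions, are consistent at $\theta_0$ if and only if $K(\theta_0)$ meets no other $K(\theta)$ and
$$K(\theta_0)\cap K_\infty(\Theta)=\varnothing \tag{1.1}$$
(Theorem 2.1). No condition on the pressure is involved.

2. Suppose that the fully observed model is identifiable, and that the degradation is a nonzero linear blur followed by noise with linearly independent output laws. Then the criterion holds at every parameter (Theorem 2.2). In these models the likelihood may be maximized over all of $\mathbb R^m$.

3. For $d\ge2$ there is a model with $\Theta=[1,\infty)$ in which every parameter is identifiable and identifiable at infinity, and the stationary observed process is i.i.d. Nevertheless, for *every* true parameter, the ML estimator with free boundary conditions tends to infinity almost surely (Theorem 2.3).

4. A penalty $\lambda|\theta|$, with $\lambda$ tending to zero slowly enough, gives consistency at every identifiable parameter, even when (1.1) fails (Theorem 2.4).

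The third result proves the conjecture. It does so in a class of models for which the Appendix of [6] asserts that the pressure condition always holds, and we locate the error in that assertion in our Appendix. In the classical inconsistency examples [2, 8], the difficulty lies in the family of observed laws. In ours that family is a Bernoulli family, and the difficulty comes from hidden variables which have no effect on it at any finite $\theta$.

The positive results rest on two estimates which are uniform over $\mathbb R^m$. The first dominates all the likelihoods by a sum of subexponentially many of them. This is Shtarkov's idea from universal coding [17]; related bounds are used for hidden chains in [9]. The second is a concentration bound based on Besag's coding sublattices [3]; compare [5] for fully observed data. Together they show that a sequence of diverging parameters which fits the data produces a ground field violating (1.1).

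For the negative result we build ground states which form a universal code for an interval of Bernoulli laws. We then conceal the rules defining these states in a probabilistic cellular automaton, so that they are enforced only through the boundary. Several devices here are borrowed:

- hierarchical tilings which run a Turing machine, from Robinson [16];
- storing digits on dyadic families of lines and converting them into entropy, from Hochman and Meyerovitch [13];
- the Gibbs description of cellular automata, from [12].

Computation has also been used to produce pathological zero-temperature limits [4]. The dependence of ground-state entropy on boundary conditions was studied by Aizenman and Lieb [1].

Section 2 gives the framework and the statements. Section 3 proves Theorem 2.1, Section 4 proves Theorems 2.2 and 2.4, and Section 5 proves Theorem 2.3. The Appendix discusses the pressure condition of [6].

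## 2. Notation and main results.

### 2.1. *Gibbs distributions and ground fields.*

Let $S$ be a finite set, $\mu_0$ a strictly positive probability on $S$, and $\Omega=S^{Z^d}$. Shifts are denoted by $\tau^i$. A function is *local* if it depends on finitely many coordinates. We fix a vector $\Phi$ of $m$ translation-invariant interactions, vanishing on sets of diameter greater than $r$ in the maximum norm.

For finite $V$, $x\in S^V$ and $z\in\Omega$, let $x\vee z$ equal $x$ on $V$ and $z$ elsewhere. Put
$$U_{V,z}(x)=\sum_{V'\cap V\ne\varnothing}\Phi\big((x\vee z)(V')\big),\qquad 
\pi_{V,\theta,z}(x)=\frac{e^{\theta\cdot U_{V,z}(x)}}{Z_{V,z}(\theta)}\prod_{i\in V}\mu_0(x_i). \tag{2.1}$$
Write $\gamma^\theta_Vf(z)=\sum_x\pi_{V,\theta,z}(x)f(x\vee z)$. The set $G(\theta)$ of Gibbs distributions consists of the probabilities $\pi$ on $\Omega$ with $\pi(\gamma_V^\theta f)=\pi(f)$ for all finite $V$ and local $f$.

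The interactions are *independent* if there is no $v\neq0$ such that $v\cdot U_{V,z}(x)$ is constant in $x$ for all $V$ and $z$. This says that the fully observed model is identifiable on $\mathbb R^m$.

Throughout, $\Theta\subset\mathbb R^m$ is closed. A *ground specification* for $\Theta$ is a family of limits
$$\gamma_V(x|z)=\lim_{k\to\infty}\pi_{V,\theta_k,z}(x)\qquad\text{for all }V,x,z,$$
along one sequence $\theta_k\in\Theta$ with $|\theta_k|\to\infty$. By a diagonal argument, every diverging sequence has a subsequence along which these limits exist. We define $\gamma_Vf$ as above.

A *ground field* for $\Theta$ is a translation-invariant probability $R$ on $\Omega$ such that, for some ground specification, $R(\gamma_Vf)=R(f)$ for all finite $V$ and local $f$.

For $\Theta=\mathbb R$ and uniform $\mu_0$, these are the translation-invariant ground random fields of [6] and [11]. For $m\ge2$, the definition also allows part of the parameter to remain finite while another part diverges.

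### 2.2. *The observed process.*

Let $0\in W\subset[-r,r]^d$. For each $\omega\in S^W$, let $q(\cdot|\omega)$ be a probability density on a fixed $\sigma$-finite measure space $(E,\nu)$. Given $x$, the variables $y_i$ are independent, with densities $q(\cdot|x(i+W))$.

We write $Rq$ for the law of $y$ when $x$ has law $R$. For a bounded local function $g$ of $y$, the conditional expectation $qg(x)=E[g(y)|x]$ is a local function of $x$, and $(Rq)(g)=R(qg)$. Set
$$K(\theta)=\{\pi q:\pi\in G(\theta)\},\qquad K_\infty(\Theta)=\{Rq: R\text{ is a ground field for }\Theta\}.$$
As in [6], $\theta_0$ is *identifiable* if $K(\theta_0)\cap K(\theta)=\varnothing$ for every $\theta\in\Theta\setminus\{\theta_0\}$.

For $y\in E$, let $D(y)\in[0,\infty]$ be the infimum of the numbers $D\geq 0$ such that $q(y|\omega)\le e^Dq(y|\omega')$ whenever $\omega_0=\omega'_0$. We assume throughout that, for some $\delta>0$,
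$$\int e^{\delta D(y)}q(y|\omega)\,\nu(dy)<\infty\qquad\text{for all }\omega. \tag{2.2}$$
Every single-pixel degradation has $D=0$. The degradations of [6] have bounded $D$. Linear blur with Gaussian noise has $D(y)\le C(1+|y|)$. Thus (2.2) holds in all three cases.

### 2.3. *Log-likelihood functions.*

The window is $\Lambda=\{0,\dots,L-1\}^d$, with $L\to\infty$. Define
$$P_{\Lambda,\theta,z}(y)=\sum_{x\in S^\Lambda}\pi_{\Lambda,\theta,z}(x)\prod_{i\in\Lambda}q\big(y_i|(x\vee z)(i+W)\big),$$
$$l_{\Lambda,z}(y,\theta)=-\frac1{|\Lambda|}\log P_{\Lambda,\theta,z}(y).$$
We also allow *free* boundary conditions, for which only the sets $V'\subset\Lambda$ are kept in (2.1). The configuration $z$ then enters only through $q$. Statements about all boundary conditions (b.c.) $z$ include both kinds.

If $P=\pi q\in K(\theta)$, the density of $y(\Lambda)$ under $P$ is
$$P^{(\Lambda)}(y)=\int P_{\Lambda,\theta,z}(y)\,\pi(dz). \tag{2.3}$$

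In the spirit of Wald [18], we do not insist on exact maximization. Statistics $\hat\theta_L\in\Theta$ form an *approximate ML estimator under $P$* if, for some b.c. $z_L$ which may depend on the data,
$$l_{\Lambda,z_L}(y,\hat\theta_L)-\inf_{\theta\in\Theta}l_{\Lambda,z_L}(y,\theta)\to0,\qquad P\text{-a.s.}$$

### 2.4. *Main results.*

**THEOREM 2.1.** *For $\theta_0\in\Theta$, the following are equivalent.*

(a) *$\theta_0$ is identifiable and $K(\theta_0)\cap K_\infty(\Theta)=\varnothing$.*

(b) *For each $\varepsilon>0$ there is $c>0$ with the following property. For all large $L$ and all $P\in K(\theta_0)$, with $P$-probability at least $1-e^{-c|\Lambda|}$,*
$$l_{\Lambda,z}(y,\theta)\ge l_{\Lambda,z'}(y,\theta_0)+c$$
*simultaneously for all b.c. $z,z'$ and all $\theta\in\Theta$ with $|\theta-\theta_0|\ge\varepsilon$.*

(c) *For each $P\in K(\theta_0)$, every approximate ML estimator under $P$ converges $P$-a.s. to $\theta_0$.*

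REMARKS.

1. On the event in (b), an exact ML estimator exists for every b.c. and lies within $\varepsilon$ of $\theta_0$.
2. By (2.3), the inequality in (b) also holds for likelihoods formed from the exact marginals of laws $P_\theta\in K(\theta)$.
3. For compact $\Theta$ there are no ground fields, and we recover Theorem 2.1 of [6] for our class of models.
4. The necessity of (a) concerns the whole class of estimators in (c). We do not claim that every exact ML estimator fails when (a) does.

The criterion can be verified for the usual degradations of image analysis.

**THEOREM 2.2.** *Suppose that the interactions are independent and $S\subset\mathbb R$. Let*
$$(Hx)_i=\sum_{j\in W}h_jx_{i+j},$$
*where the real numbers $h_j$ are not all zero. Suppose that the conditional law of $y_i$ depends only on $(Hx)_i$, and that the laws corresponding to the different values of $(Hx)_i$ are linearly independent. Then (a)–(c) hold for every closed $\Theta\subset\mathbb R^m$ and every $\theta_0\in\Theta$.*

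This covers $y_i=f((Hx)_i)+\eta_i$ with $f$ injective and $\eta$ Gaussian white noise. It also covers Poisson counts with mean $f((Hx)_i)$, for $f$ injective and positive. The Fourier transform of $h$ may have zeros.

For general degradations, consistency can fail at every parameter.

**THEOREM 2.3.** *Let $d\ge2$, $0\le\alpha<\frac12$ and $\Theta=[1,\infty)$. There are a finite set $S$ with uniform $\mu_0$, one translation-invariant finite-range interaction $\Phi$, an integer $M$, and a map $\psi:S\to\{0,1\}^{M+1}$ with the following properties. Let $y_i$ be $\psi(x_i)$, with each bit reversed independently with probability $\alpha$.*

(i) *The set $K(\theta)$ has exactly one translation-invariant member $Q_\theta$. Under $Q_\theta$ all bits are independent. At each site $M$ bits are fair, and the remaining one has mean*
$$\alpha+(1-2\alpha)p(\theta),\qquad p(\theta)=\frac{e^\theta}{2(1+e^\theta)}.$$
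*Every $\theta_0\in\Theta$ is identifiable and identifiable at infinity.*

(ii) *Use free boundary conditions. For every $\theta_0\in\Theta$ and $1\le A<\infty$, we have $Q_{\theta_0}$-a.s., for all large $L$,*
$$\sup_{1\le\theta\le A}P_{\Lambda,\theta}(y)\le2^{-L^{d-1}}\sup_{\theta\in\Theta}P_{\Lambda,\theta}(y).$$
*Hence any estimator attaining at least half the supremum of the likelihood, and in particular any ML estimator, tends to $+\infty$ a.s.*

REMARKS.

1. The same holds with a constant b.c. in place of the free one.
2. The family $Q_\theta$ is also generated by a model with independent spins, in which ML is consistent. So consistency is not determined by the family of stationary observed laws.
3. The theorem concerns the finite-volume likelihood, (1.3) of [6], applied to data from the infinite-volume field. The exact marginal likelihood of $Q_\theta$ gives a consistent estimator.
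4. The restriction $d\ge2$ is needed. For $d=m=1$, only finitely many identifiable parameters can violate (a); see Proposition 4.1.

Finally, a small penalty removes the need for any condition at infinity.

**THEOREM 2.4.** *Let $\theta_0$ be identifiable. Let $\lambda_L>0$ satisfy $\lambda_L\to0$ and $\lambda_LL/\log L\to\infty$. For arbitrary b.c. $z_L$, let $\tilde\theta_L$ minimize*
$$l_{\Lambda,z_L}(y,\theta)+\lambda_L|\theta|$$
*over $\Theta$. Then $\tilde\theta_L\to\theta_0$, $P$-a.s., for every $P\in K(\theta_0)$.*

## 3. Estimates uniform in the parameter and proof of Theorem 2.1.

Put $b_L=L^{d-1}\log L$ for $L\geq2$, so that $b_L=o(|\Lambda|)$. The letter $C$ denotes constants independent of $L$.

**LEMMA 3.1.** *For every nonempty $\Theta'\subset\mathbb R^m$ there is a set $T$ of pairs $(\theta,z)$, with $\theta\in\Theta'$ and $\log|T|\le Cb_L$, such that for all $y$,*
$$\sup_{\theta\in\Theta',\,z}P_{\Lambda,\theta,z}(y)\le2\sum_{(\theta,z)\in T}P_{\Lambda,\theta,z}(y).$$

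PROOF. Only the values of $z$ within distance $r$ of $\Lambda$ matter, so there are at most $e^{CL^{d-1}}$ different b.c. Fix one of them.

The vector $U_{\Lambda,z}(x)$ is determined by the numbers of occurrences of finitely many local patterns. It therefore takes at most $L^C$ values. For each value $u$, choose $\theta(u)\in\Theta'$ at which $e^{\theta\cdot u}/Z_{\Lambda,z}(\theta)$ is at least half its supremum over $\Theta'$. The supremum is finite because $\pi_{\Lambda,\theta,z}\le1$.

For all $x$ and all $\theta\in\Theta'$ we then have
$$\pi_{\Lambda,\theta,z}(x)\le2\sum_u\pi_{\Lambda,\theta(u),z}(x).$$
Multiply by the conditional density of $y$ and sum over $x$. □

**LEMMA 3.2.** *For each $\theta$ there is $C$ such that, for all $P\in K(\theta)$ and $t>0$,*
$$P\Big\{\min_zP_{\Lambda,\theta,z}(y)<e^{-t}P^{(\Lambda)}(y)\Big\}\le\exp(CL^{d-1}-\delta t).$$

PROOF. Let $\partial\Lambda=\{i\in\Lambda:i+W\not\subset\Lambda\}$. Changing the b.c. changes $U_{\Lambda,z}$ by $O(L^{d-1})$, and changes the factors $q$ only on $\partial\Lambda$. Hence, for all $z,z'$,
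$$P_{\Lambda,\theta,z'}(y)\le\exp\Big(CL^{d-1}+\sum_{i\in\partial\Lambda}D(y_i)\Big)P_{\Lambda,\theta,z}(y). \tag{3.1}$$
By (2.3), the left side may be replaced by $P^{(\Lambda)}(y)$. Conditional independence and (2.2) give
$$E_P\exp\Big(\delta\sum_{i\in\partial\Lambda}D(y_i)\Big)\le e^{CL^{d-1}}.$$
Now apply Markov's inequality. □

Each likelihood ratio $P_{\Lambda,\theta',z}/P^{(\Lambda)}$ has $P$-expectation at most one. The two lemmas, Markov's inequality and the Borel–Cantelli lemma therefore show that, for $P\in K(\theta)$, $P$-a.s. for all large $L$,
$$e^{-Cb_L}\le\min_z\frac{P_{\Lambda,\theta,z}(y)}{P^{(\Lambda)}(y)}\le\sup_{\theta'\in\mathbb R^m,\,z}\frac{P_{\Lambda,\theta',z}(y)}{P^{(\Lambda)}(y)}\le e^{Cb_L}. \tag{3.2}$$

Let $M_{\Lambda,\theta,z}$ denote the joint law of $x\vee z$ and $y(\Lambda)$ in the finite-volume model.

**LEMMA 3.3.** *Let $f(x)$ and $g(y)$ be local functions with values in $[0,1]$, and let $V$ be finite. Let $B$ be a cube containing the origin, the supports of $f,g,qg$, and the $r$-neighborhood of $V$. For each $\varepsilon>0$ there is $c>0$ such that, for large $L$ and uniformly in $\theta\in\mathbb R^m$ and $z$, each of the sums*
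$$\sum_{i:\,i+B\subset\Lambda}(f-\gamma_V^\theta f)(\tau^ix),\qquad\sum_{i:\,i+B\subset\Lambda}\big(g(\tau^iy)-qg(\tau^ix)\big)$$
*exceeds $\varepsilon|\Lambda|$ in absolute value with $M_{\Lambda,\theta,z}$-probability at most $e^{-c|\Lambda|}$. The same bound holds when $x$ has any law in $G(\theta)$.*

PROOF. Split the indices into residue classes modulo the side length of $B$. Within one class, the cubes $i+B$ are disjoint.

For the first sum, condition on the spins outside the sets $i+V$ of that class. By the Markov property, its terms become independent and centered. For the second sum, the same is true after conditioning on $x$.

All terms lie in $[-1,1]$. Apply Hoeffding's inequality to each class and add the finitely many bounds. The last assertion follows by integrating over $z$. □

Define the *overlap* of two densities of $y(\Lambda)$ by
$$a(P,P')=\int\min(P(y),P'(y))\,\nu^{\otimes\Lambda}(dy).$$
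The next proposition is the step which produces a ground field. It puts no restriction on the growth of $\theta_L$.

**PROPOSITION 3.1.** *Along a sequence of values $L\to\infty$, let $\theta_L$ be parameters, $z_L$ boundary conditions, and $P_L\in K(\theta_0)$. Suppose that $\gamma_V^{\theta_L}\to\gamma_V$ for every finite $V$, and that*
$$a_L:=a\big(P_{\Lambda,\theta_L,z_L},P_L^{(\Lambda)}\big)=e^{-o(|\Lambda|)}.$$
*Then there are translation-invariant probabilities $R$ and $R'\in G(\theta_0)$ such that $Rq=R'q$, and $R(\gamma_Vf)=R(f)$ for all finite $V$ and local $f$.*

PROOF. Put $M_L=M_{\Lambda,\theta_L,z_L}$. Let $M'_L$ be the joint law of $x$ and $y(\Lambda)$ under a member of $G(\theta_0)$ which produces $P_L$. Let $\rho_L(y)$ be the minimum of the two $y$-densities, divided by $a_L$. Define probabilities
$$dR_L=\frac{\rho_L(y)}{P_{\Lambda,\theta_L,z_L}(y)}\,dM_L,\qquad dR'_L=\frac{\rho_L(y)}{P_L^{(\Lambda)}(y)}\,dM'_L.$$
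They have the same $y$-marginal, and
$$R_L\le a_L^{-1}M_L,\qquad R'_L\le a_L^{-1}M'_L. \tag{3.3}$$

Let $\bar R_L$ be the law of $\tau^ix$ when $x$ is drawn from $R_L$ and $i$ is uniform in $\Lambda$. Define $\bar R'_L$ similarly. Along a subsequence these converge weakly to translation-invariant laws $R$ and $R'$.

Since $a_L^{-1}e^{-c|\Lambda|}\to0$ for every $c>0$, (3.3) shows that the exceptional events of Lemma 3.3 have vanishing probability under $R_L$ and $R_L'$, with parameters $\theta_L$ and $\theta_0$ respectively. Taking expectations in the first sum gives
$$\bar R_L(f-\gamma_V^{\theta_L}f)\to0,\qquad\bar R'_L(f-\gamma_V^{\theta_0}f)\to0.$$
The functions $\gamma_V^{\theta_L}f$ have a common finite support and converge uniformly. Thus $R(\gamma_Vf)=R(f)$ and $R'\in G(\theta_0)$.

Now take expectations in the second sum. The terms $g(\tau^iy)$ have the same expectation under $R_L$ and $R'_L$. Hence $\bar R_L(qg)-\bar R'_L(qg)\to0$ for every $g$, which gives $Rq=R'q$. □

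PROOF OF THEOREM 2.1. (a)⇒(b). Let $\Theta'=\{\theta\in\Theta:|\theta-\theta_0|\ge\varepsilon\}$, which we may assume nonempty. We claim that, for some $c>0$ and all large $L$,
$$a\big(P_{\Lambda,\theta,z},P^{(\Lambda)}\big)\le e^{-4c|\Lambda|}\qquad\text{for all }\theta\in\Theta',\ z,\ P\in K(\theta_0). \tag{3.4}$$

Otherwise there is a sequence with $\theta_L\in\Theta'$ and overlap $e^{-o(|\Lambda|)}$. Pass to a subsequence along which the kernels converge, and either $\theta_L\to\theta\in\Theta'$ or $|\theta_L|\to\infty$. Proposition 3.1 gives a member of $K(\theta_0)\cap K(\theta)$ in the first case, and of $K(\theta_0)\cap K_\infty(\Theta)$ in the second. Both contradict (a).

By (3.4), for each $\theta\in\Theta'$ and each $z$,
$$P\big\{P_{\Lambda,\theta,z}\ge e^{-2c|\Lambda|}P^{(\Lambda)}\big\}\le e^{2c|\Lambda|}a\big(P_{\Lambda,\theta,z},P^{(\Lambda)}\big)\le e^{-2c|\Lambda|}.$$
Apply this to the members of the set $T$ of Lemma 3.1. Outside an event of probability at most $|T|e^{-2c|\Lambda|}$,
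$$\sup_{\theta\in\Theta',\,z}P_{\Lambda,\theta,z}\le2|T|e^{-2c|\Lambda|}P^{(\Lambda)}.$$
By Lemma 3.2, outside another event of exponentially small probability,
$$\min_{z'}P_{\Lambda,\theta_0,z'}\ge e^{-c|\Lambda|/2}P^{(\Lambda)}.$$
Since $\log|T|=o(|\Lambda|)$, statement (b) follows after decreasing $c$.

(b)⇒(c). This follows from the Borel–Cantelli lemma.

(c)⇒(a). Suppose first that $P\in K(\theta_0)\cap K(\theta)$ with $\theta\in\Theta\setminus\{\theta_0\}$. By (3.2), the constant $\theta$ is an approximate ML estimator under $P$, so (c) fails.

Suppose next that $P=Rq\in K(\theta_0)$, where $R$ is a ground field with specification $\gamma$. For each $L$, choose $\theta_L\in\Theta$ with $|\theta_L|\ge L$ and
$$\pi_{\Lambda,\theta_L,z}(x)\ge\tfrac12\gamma_\Lambda(x|z)\qquad\text{for all }x,z.$$
This is possible because only finitely many inequalities are involved. Since $R$ is invariant under $\gamma_\Lambda$,
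$$P^{(\Lambda)}(y)\le2\int P_{\Lambda,\theta_L,z}(y)\,R(dz)\le2\max_zP_{\Lambda,\theta_L,z}(y).$$
Let $z_L(y)$ attain the maximum. By the upper bound in (3.2), the diverging sequence $\theta_L$ is an approximate ML estimator under $P$. Again (c) fails. □

## 4. Proofs of Theorems 2.2 and 2.4.

**LEMMA 4.1.** *Let the degradation be as in Theorem 2.2. Let $R$ and $R'$ be translation-invariant probabilities on $\Omega$, with $R'\in G(\theta_0)$. If $Rq=R'q$, then $R=R'$.*

PROOF. Let $\Lambda^\circ=\{i:i+W\subset\Lambda\}$. Tensor products of linearly independent families are linearly independent. Hence $((Hx)_i)_{i\in\Lambda^\circ}$ has the same law under $R$ and $R'$.

Couple configurations $x,x'$ on $\Lambda$, distributed according to $R$ and $R'$, so that these vectors agree. Their difference belongs to
$$\mathcal D=\{\Delta\in(S-S)^\Lambda:H\Delta=0\text{ on }\Lambda^\circ\}.$$
Let $j^*$ be the lexicographically last index with $h_{j^*}\ne0$. The equation at $i$ determines $\Delta_{i+j^*}$ from lexicographically earlier values. Only $O(L^{d-1})$ values are left undetermined, so $|\mathcal D|\le e^{CL^{d-1}}$.

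Under $R'$, every single-site conditional probability is at least some $\delta_0>0$. Fix $\Delta\in\mathcal D$. The condition $x'+\Delta\in S^\Lambda$ excludes $x'_i=\max S$ where $\Delta_i>0$, and excludes $x'_i=\min S$ where $\Delta_i<0$. Its probability is thus at most $(1-\delta_0)^{|\operatorname{supp}\Delta|}$.

Consequently, the probability that $x$ and $x'$ differ at more than $\varepsilon|\Lambda|$ sites is at most
$$e^{CL^{d-1}}(1-\delta_0)^{\varepsilon|\Lambda|}\to0.$$
Averaging the translates of a local function $f$ over $\Lambda$ gives $R(f)=R'(f)$. □

PROOF OF THEOREM 2.2. We verify (a). Suppose that $\pi q=\pi'q$, where $\pi'\in G(\theta_0)$ and $\pi$ is either a member of $G(\theta)$ or a ground field. Average both laws over translations and take limits along a common subsequence. This gives translation-invariant laws $R,R'$ of the same respective kinds, with $Rq=R'q$. By Lemma 4.1, $R=R'$. In particular $R$ gives positive probability to every finite pattern.

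If $R\in G(\theta)$, the kernels at $\theta$ and $\theta_0$ therefore coincide. Independence of the interactions gives $\theta=\theta_0$.

Suppose that $R$ is a ground field defined by $\theta_k$. We may assume that $\theta_k/|\theta_k|\to v$. By independence, there are $V,z,x,x'$ with
$$v\cdot U_{V,z}(x)<v\cdot U_{V,z}(x').$$
Then $\gamma_V(x|z)=0$. So $R$ gives probability zero to the pattern $x\vee z$ on the $r$-neighborhood of $V$, a contradiction. □

PROOF OF THEOREM 2.4. For fixed $y$, the function $l_{\Lambda,z_L}(y,\cdot)$ is lower semicontinuous and bounded below. Hence the penalized minimizer exists. Comparing it with $\theta_0$ and using (3.2), we get a.s., for large $L$,
$$\lambda_L|\tilde\theta_L|\le\lambda_L|\theta_0|+2C\frac{\log L}{L}.$$
Thus $\tilde\theta_L$ eventually lies in $\Theta\cap\{|\theta|\le|\theta_0|+1\}$. This compact set has no ground fields, so Theorem 2.1(b) applies to it. Moreover,
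$$l_{\Lambda,z_L}(y,\tilde\theta_L)\le l_{\Lambda,z_L}(y,\theta_0)+\lambda_L|\theta_0|.$$
Since $\lambda_L\to0$, the Borel–Cantelli lemma completes the proof. □

We also record why the next section requires two dimensions.

**PROPOSITION 4.1.** *If $d=m=1$, at most $2|S|^{2r}$ identifiable parameters violate (a).*

PROOF. There are at most two ground specifications, the limits as $\theta\to\pm\infty$. On any interval, all members of $K_\infty(\Theta)$ are therefore mixtures of the same $2|S|^{2r}$ or fewer laws, indexed by a specification and a boundary pattern.

In one dimension each $K(\theta)$ consists of a single ergodic law. Distinct identifiable parameters give mutually singular laws. Any finite number of these laws are linearly independent, and remain so on a sufficiently long interval. The bound follows. □

## 5. Universal ground states and proof of Theorem 2.3.

### 5.1. *A universal code defined by local rules.*

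In this subsection $d=2$. A *local test* consists of a finite alphabet $\mathcal A$, an integer $r_0$, and a set of admissible patterns in $(\mathcal A\cup\{*\})^{[-r_0,r_0]^2}$. Extend a picture $\xi\in\mathcal A^\Lambda$ by the symbol $*$ outside $\Lambda$. Call it *valid* if the pattern around every site of $\Lambda$ is admissible. Such a test can recognize the sides and corners of $\Lambda$.

Our alphabet will have the form $\{0,1\}\times\mathcal A'$. The first coordinate of $\xi_i$ is the *data bit* $u_i$, and we put $N(u)=\sum_{i\in\Lambda}u_i$.

**PROPOSITION 5.1.** *There is a local test such that, for all large $L$, valid pictures exist, and the law $\sigma_L$ of the data bits of a uniformly chosen valid picture satisfies*
$$\sigma_L(u)\ge2^{-36L}p^{N(u)}(1-p)^{L^2-N(u)} \tag{5.1}$$
*for all $u\in\{0,1\}^\Lambda$ and all $p\in[\frac13,\frac12]$.*

PROOF. A valid picture will contain the digits of two numbers $t,s\in[0,1]$. Given these digits and $u$, the number of valid completions will be proportional to $2^{-tN(u)-sL^2}$, up to a factor $2^{O(L)}$. A machine will check that $s$ is not appreciably smaller than
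$$\varphi(t)=\log_2(1+2^{-t}).$$
This prevents any choice of digits from having too much total weight.

The alphabet $\mathcal A'$ is a product of five layers. We write sites as $(a,b)$, where $a$ is the column and $b$ the row.

*Layer 1: geometry.* Each site stores $a$ and $b$ modulo 4, and whether it lies on the line $a=b$ or on the line $a=2b$. Local rules starting at the corner determine this information uniquely.

For an integer $j\ne0$, write $j=2^{v(j)}o(j)$ with $o(j)$ odd. Put
$$\chi(j)=\big(v(j)\bmod2,\ o(j)\bmod4\big),$$
and let $\chi(0)$ be a special symbol. Note that $\chi(2j)$ and $\chi(-j)$ are functions of $\chi(j)$. For odd $j$, the label $\chi(j)$ is a function of $j\bmod4$.

Each site also stores $\chi(a)$, $\chi(b)$ and $\chi(b-a)$. The following local rules enforce this.

- The three entries are constant along columns, rows and diagonals, respectively.
- The first two entries agree on $a=b$.
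- The first entry is prescribed when $a=0$ or $a$ is odd. At $(2b,b)$, with $b\geq1$, it is obtained from the second by the doubling rule.
- The third entry equals the second on $a=0$. On $b=0$ it is obtained from the first by the negation rule.

Induction on $a$ shows that these rules have exactly the intended solution.

Each $j\in\{1,\dots,L-1\}$ now defines a *line of level* $v(j)$. This line is row $j$ if $v(j)$ is even, and column $j$ if $v(j)$ is odd. A *junction* is a crossing of lines of consecutive levels. Every line of level $k$ meets every line of level $k+1$.

Junctions can be recognized from the labels. Suppose that row $b$ and column $a$ are both lines. Then $v(a)$ and $v(b)$ have opposite parities, and $v(b-a)$ is their minimum. So the labels show which level is lower. If it is $k=v(b)$, then
$$o(b-a)=o(b)-a/2^k,$$
and this differs from $o(b)$ modulo 4 exactly when $v(a)=k+1$. The other case is symmetric.

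*Layer 2: digits.* For $1\le j<L$, row $j$ and column $j$ both carry four digits
$$t(j),\ s(j),\ t^-(j),\ s^-(j)\in\{0,1,2,3\}.$$
Their agreement is checked on $a=b$. Row 0 and column 0 carry zeros. At a junction of line $j$ with a line $j'$ of the next level, we require
$$(t(j),s(j))=(t^-(j'),s^-(j')).$$
Thus, if level $k+1$ occurs in $\Lambda$, all lines of level $k$ carry the same pair
$$(t_k,s_k)=(t(2^k),s(2^k)).$$
There are at most $2^{8L}$ choices for this layer.

*Layer 3: counters.* Each line carries a register. It starts at zero and is updated in the direction of increasing coordinate, as follows.

- A line of level 0, that is, an odd row $b$, adds $u_{(a,b)}+u_{(a,b-1)}$ at every site $(a,b)$.
- At a junction, after any such addition, let $R$ be the value on the line of lower level. That line emits $n=\lfloor R/4\rfloor$ and keeps $R-4n$. The other line adds $n$.

Unused registers are zero.

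A line of level $k$ emits at the odd multiples of $2^{k+1}$. For $k\ge1$, it receives at the odd multiples of $2^{k-1}$. At every level there are thus at most four additions without an intervening emission. By induction on the level, all additions and emissions are at most 2, and all register values are at most 11. The counters are therefore a finite-valued layer, uniquely determined by $u$ through local rules.

Let $N_k$ be the total emitted by the lines of level $k$, and put $N_{-1}=N(u)$. The difference $N_{k-1}-4N_k$ is the total left in the registers of level $k$. When $k=0$ and $L$ is odd, it also includes the data bits of the last row, which are not counted. These differences are nonnegative, and their sum is at most $12L$. Moreover,
$$4^{-k-1}N(u)-N_k=\sum_{l=0}^k4^{l-k-1}(N_{l-1}-4N_l).$$
The left sides are therefore nonnegative, and their sum over $k\geq0$ is at most $4L$. For any sequence of digits $t_k$, with $t=\sum_kt_k4^{-k-1}$, it follows that
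$$tN(u)-12L\le\sum_kt_kN_k\le tN(u). \tag{5.2}$$

The layer contains a second system of counters, identical to the first except that every data bit is replaced by 1. With $s=\sum_ks_k4^{-k-1}$, its totals $N'_k$ satisfy
$$sL^2-12L\le\sum_ks_kN'_k\le sL^2. \tag{5.3}$$

*Layer 4: spare bits.* Every site has 12 further bits. Consider a junction whose lower-level line is $j$, and where the two systems emit $n$ and $n'$. There the first $t(j)n+s(j)n'\le12$ spare bits must be zero. All other spare bits are unrestricted. Given $u$ and the digits, the number of choices for this layer is
$$2^{\,12L^2-\sum_k(t_kN_k+s_kN'_k)}. \tag{5.4}$$

*Layer 5: a Turing machine.* Row $b$ holds the configuration at time $b$ of a fixed deterministic machine with a one-sided tape. The machine starts in cell 0 with a blank work track. In cell $a$ it can also read the digits of column $a$. Each row is determined locally by the preceding one. At time $b$ the head is in a cell $a\le b$, so it never leaves the square. A picture is invalid if the rejecting state appears.

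The machine performs stages $K=1,2,\dots$. At stage $K$ it reads the digits in cells $1,2,4,\dots,2^{K-1}$ and forms
$$t^{(K)}=\sum_{k<K}t_k4^{-k-1},\qquad s^{(K)}=\sum_{k<K}s_k4^{-k-1}.$$
It computes a rational number $\varphi_K$ within $4^{-K}$ of $\varphi(t^{(K)})$, and rejects if
$$s^{(K)}<\varphi_K-3\cdot4^{-K}.$$
The arithmetic takes time polynomial in $K$. The cells can be found by carrying a binary counter and the digits already read along the tape. Hence the first $K$ stages take at most $2^KK^{O(1)}$ steps.

This completes the test. Given $u$ and Layer 2, Layers 1, 3 and 5 are uniquely determined.

*The total number of valid pictures.* Let $K$ be the least integer with $4^K\ge L$, so that $2^K<2\sqrt L$. For large $L$, level $K$ occurs in $\Lambda$, and stage $K$ ends before the last row. Every valid picture then satisfies
$$s^{(K)}\ge\varphi(t^{(K)})-4/L.$$
Fix its digit layer. Drop the terms $k\ge K$ in (5.4), apply (5.2) and (5.3) to the truncated expansions, and sum over $u$. The number of valid pictures with this digit layer is at most
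$$2^{12L^2+24L}\sum_u2^{-t^{(K)}N(u)-s^{(K)}L^2}
=2^{12L^2+24L+L^2(\varphi(t^{(K)})-s^{(K)})}\le2^{12L^2+28L}.$$
The total number of valid pictures is therefore at most $2^{12L^2+36L}$.

*Pictures with given data bits.* For $p\in[\frac13,\frac12]$, put
$$t=\log_2\frac{1-p}p,\qquad s=\varphi(t)=-\log_2(1-p).$$
Both numbers lie in $[0,1]$. Choose base-4 expansions $t=\sum_k t_k4^{-k-1}$ and $s=\sum_k s_k4^{-k-1}$. Give each line of level $k$ the digits $t_k,s_k,t_{k-1},s_{k-1}$, with $t_{-1}=s_{-1}=0$.

Since $|\varphi'|\le1$, for every $K$ we have
$$s^{(K)}\ge\varphi(t^{(K)})-2\cdot4^{-K}\ge\varphi_K-3\cdot4^{-K}.$$
So the machine never rejects. By (5.2)–(5.4), every $u$ has at least
$$2^{12L^2-tN(u)-sL^2}=2^{12L^2}p^{N(u)}(1-p)^{L^2-N(u)}$$
valid completions. Dividing by the bound on the total gives (5.1). □

### 5.2. *The Gibbs model.*

Now let $d\ge2$, and let $e_1$ be the first unit vector. The test of Proposition 5.1 is applied separately in each plane parallel to the first two axes. The spin has one main component and $M$ auxiliary components. Different components do not interact.

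The *main component* is $(g_i,\xi_i,w_i)\in\{0,1\}\times\mathcal A\times\{0,1\}$. Replace $\xi_j$ by $*$ wherever $g_j=0$. Put $F_i=1$ if $g_i=1$ and the resulting pattern around $i$ is inadmissible, and put $F_i=0$ otherwise. The cost at $i$ is
$$(1-g_i)+\mathbf 1\{w_i\ne\max(w_{i-e_1},F_i)\}. \tag{5.5}$$
Thus $w$ is a flag which, barring errors, carries a failure of the test to the end of the row.

Each *auxiliary component* is $(g'_i,u'_i,w'_i)\in\{0,1\}^3$. Its cost at $i$ is
$$(1-g'_i)+\mathbf 1\{w'_i\ne w'_{i-e_1}\max(g'_i,u'_{i-e_1})\}. \tag{5.6}$$
These components will impose a boundary loss of likelihood at bounded $\theta$, which disappears at $\theta=\infty$.

The energy $U$ is minus the total cost. The map $\psi$ reports $g_iu_i$, where $u_i$ is the data bit of $\xi_i$, together with the $M$ bits $u'_i$.

Let $z$ be a constant configuration in which $g,w,g',u',w'$ all vanish. We work with this b.c. To obtain free b.c., replace the interaction by its lattice-gas form with vacuum $z$, given by Möbius inversion ([11], Section 2.3). This form is translation invariant and of finite range, and it has the same kernels (2.1). Each of its terms vanishes when one of its spins has the vacuum value. Its free finite-volume distribution is therefore exactly $\pi_{\Lambda,\theta,z}$.

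Put $\eta=(1+e^\theta)^{-1}$. Define the *directed law* on a box, with configuration $z$ outside, in two steps.

1. Choose all $g_i,g'_i,\xi_i,u'_i$ independently. Here $g_i$ and $g_i'$ are zero with probability $\eta$, while $\xi_i$ and $u_i'$ are uniform.
2. Generate $w$ and $w'$ from left to right. Follow the rules in (5.5) and (5.6), reversing each result independently with probability $\eta$.

Each binary cost contributes the normalizing factor $1+e^{-\theta}$, whatever the preceding values. So the directed law is proportional to $\exp(-\theta\times\text{total cost at sites of the box})$.

Outside $\Lambda$, the only nonconstant costs occur immediately to the right of the face $\Gamma=\{i\in\Lambda:i_1=L-1\}$. Consequently, $\pi_{\Lambda,\theta,z}$ is the directed law multiplied by
$$\exp\Big(-\theta\sum_{i\in\Gamma}\Big[w_i+\sum_{\text{aux}}w'_iu'_i\Big]\Big) \tag{5.7}$$
and renormalized. The inner sum runs over the auxiliary components.

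PROOF OF THEOREM 2.3(i). The directed law has the Gibbs conditional distributions away from the boundary of its box. Its limit points along centered boxes therefore belong to $G(\theta)$. Under each of them the bits $g_iu_i$ and $u'_i$ are independent, with means $p(\theta)$ and $\frac12$. Hence $Q_\theta\in K(\theta)$.

Here $D=0$. By (2.3) and (3.1), every $P\in K(\theta)$ satisfies
$$P^{(\Lambda)}\le e^{CL^{d-1}}Q_\theta^{(\Lambda)}.$$
Under the product law $Q_\theta$, spatial averages of local functions concentrate exponentially in $|\Lambda|$. They therefore converge to their $Q_\theta$-expectations in $P$-probability too. So $P=Q_\theta$ if $P$ is translation invariant. Since $p(\theta)$ is strictly increasing, it also follows that the sets $K(\theta)$ are disjoint.

The specific relative entropy of $Q_{\theta_0}$ with respect to $Q_\theta$ is the divergence between two Bernoulli laws. Its limit as $\theta\to\infty$ is positive, because $p(\theta)\to\frac12>p(\theta_0)$. This is identifiability at infinity. □

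PROOF OF THEOREM 2.3(ii). We first let $\theta\to\infty$ with $L$ fixed and large.

In the main component, the costs in $\Lambda$ and the boundary terms in (5.7) all vanish exactly when $g\equiv1$, $w\equiv0$, and $\xi$ is valid in every plane. Indeed, without errors, a failure $F_i=1$ would propagate to $\Gamma$. In an auxiliary component, they vanish exactly when $g'\equiv1$ and $w'\equiv0$, with $u'$ arbitrary.

Thus $\pi_{\Lambda,\theta,z}$ converges to the uniform law on these configurations. Since $p(\theta_0)\in[\frac13,\frac12]$, we may apply (5.1) in each of the $L^{d-2}$ planes. The resulting inequality between measures is preserved by the noise. For every $y$,
$$\lim_{\theta\to\infty}P_{\Lambda,\theta,z}(y)\ge2^{-36L^{d-1}}Q_{\theta_0}^{(\Lambda)}(y). \tag{5.8}$$

Next let $1\le\theta\le A$, and consider one row of one auxiliary component. Under the directed law, $w'$ is a two-state Markov chain. It moves from 0 to 1 with probability $\eta$, and from 1 to 0 with probability
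$$\tfrac\eta2(1-\eta)+(1-\tfrac\eta2)\eta\le\tfrac32\eta.$$
Its stationary probability of state 1 is at least $\frac25$. Convergence to stationarity is uniform for $\theta\in[1,A]$.

Let $i$ be the last site of the row, and put $\beta=(1-e^{-\theta})\Pr\{w'_i=1\}$, computed under the directed law. Since $\frac25(1-e^{-1})>\frac14$, we have $\beta\ge\frac14$ for all large $L$. Under the directed law, $u'_i$ is fair and independent of $w'_i$. After the reweighting (5.7),
$$\pi_{\Lambda,\theta,z}\{u'_i=1\}=\frac{1-\beta}{2-\beta}\le\frac37.$$

Different rows and different auxiliary components remain independent under $\pi_{\Lambda,\theta,z}$. So the $ML^{d-1}$ observed auxiliary bits on $\Gamma$ are independent, each with mean at most
$$p_*=\alpha+\tfrac37(1-2\alpha)<\tfrac12.$$
Under $Q_{\theta_0}$ these bits are independent and fair. Put
$$\kappa=\sqrt{p_*/2}+\sqrt{(1-p_*)/2}<1.$$
Passing to a marginal can only increase the Hellinger affinity. Hence
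$$\sum_y\Big(P_{\Lambda,\theta,z}(y)\,Q_{\theta_0}^{(\Lambda)}(y)\Big)^{1/2}\le\kappa^{ML^{d-1}}.$$

We now fix $M$ so that $\kappa^M\le2^{-38}$. This choice depends only on $\alpha$. Markov's inequality gives
$$Q_{\theta_0}\Big\{P_{\Lambda,\theta,z}\ge2^{-38L^{d-1}}Q_{\theta_0}^{(\Lambda)}\Big\}\le2^{-19L^{d-1}}.$$

The derivative of $\log P_{\Lambda,\theta,z}(y)$ in $\theta$ is the difference between a conditional and an unconditional mean of the energy. It is therefore bounded by $C|\Lambda|$. Apply the last inequality on a grid of mesh $1/|\Lambda|$ in $[1,A]$. Since $d\ge2$, the resulting probabilities are summable in $L$. Thus, $Q_{\theta_0}$-a.s. for all large $L$,
$$\sup_{1\le\theta\le A}P_{\Lambda,\theta,z}(y)\le e^C\,2^{-38L^{d-1}}Q_{\theta_0}^{(\Lambda)}(y).$$
Comparison with (5.8) proves the theorem. □

## APPENDIX

We comment on the pressure condition of [6], using free boundary conditions. Put
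$$g_\Lambda(\theta)=\frac1{|\Lambda|}\Big(\log Z_\Lambda(\theta)-\max_x\theta\cdot U_\Lambda(x)\Big).$$
Condition (2.21) of [6] can be written as
$$\lim_{A\to\infty}\limsup_{L\to\infty}\sup_{\theta\in\Theta:\,|\theta|\ge A}\big|g_\Lambda(\theta)-g_\Lambda(A\theta/|\theta|)\big|=0. \tag{A.1}$$
In both examples below, $S=\{0,1,2\}$ and $\mu_0$ is uniform.

*Two parameters.* Let $\Theta=\mathbb R^2$, with the single-site interactions $\mathbf 1\{x_i=1\}$ and $\mathbf 1\{x_i=2\}$. Then
$$g_\Lambda(\theta)=\log\frac{1+e^{\theta_1}+e^{\theta_2}}3-\max(0,\theta_1,\theta_2).$$
Along $\theta=(t,t+\sqrt t)$, with $t\to\infty$, this tends to $-\log3$. For each $A$, the limit of $g_\Lambda(A\theta/|\theta|)$ along the same curve is at least $\log\frac23$. So (A.1) fails, although the interactions are independent and Theorem 2.2 applies.

*One parameter.* Lemma A.1 of [6] asserts that, for finite spin spaces and finite-range interactions, the limits $L\to\infty$ and $|\theta|\to\infty$ of $g_\Lambda$ along a ray commute. Condition (A.1) for $\Theta=\mathbb R$ is deduced from it there.

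Take $d=1$. Let the single-site interaction be $-\mathbf 1\{x_i\ne0\}$, and let the pair interaction be $\mathbf 1\{x_i\ne0,\ x_{i+1}\ne0\}$. Then $-U_\Lambda$ is the number of maximal runs of nonzero spins. The only maximizer of $U_\Lambda$ is the zero configuration, so
$$\lim_{\theta\to+\infty}g_\Lambda(\theta)=-\log3\qquad\text{for every }L.$$
On the other hand, the configurations in $\{1,2\}^\Lambda$ give
$$g_\Lambda(\theta)\ge\log\tfrac23-\theta/L\qquad\text{for }\theta\geq0.$$
The limits do not commute, and (A.1) fails. This is a boundary effect of the kind discussed in [1].

The gap in [6] follows its inequality (A.10), where a ground random field is taken to be concentrated on maximizers of the free-boundary energy. Its configurations need only be maximizers given their own boundary values. In the example, the uniform law on $\{1,2\}^Z$ shows the difference.

This correction does not affect Theorem 2.1 of [6], nor Theorem 2.2 of [6], in which (A.1) is a hypothesis. It removes the apparent conflict between that paper and our Theorem 2.3.
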